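\documentclass{ifacconf}

\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newcommand{\Gcal}{{\mathcal{G}}}
\newcommand{\Vcal}{{\mathcal{V}}}
\newcommand{\Ecal}{{\mathcal{E}}}
\newcommand{\Ncal}{{\mathcal{N}}}
\newcommand{\Rcal}{{\mathcal{R}}}
\newcommand{\Tcal}{{\mathcal{T}}}
\newcommand{\Cbar}{{\overline{\mathcal{C}}}}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\one}{{\mathbf{1}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\image}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{The Generic Absence of Hidden Deformations in Distance-Based Formation Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the hidden modes of a generic distance-based formation under
the gradient law with one actuated agent. It was known that the uncontrollable
subspace of the linearized dynamics lies in a local rotational subspace when the
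framework is infinitesimally rigid and the edges at the actuated node form a basis
of $\RR^d$. We prove that for every connected graph, every $d\ge2$, and every fixed
choice of positive edge gains, a generic target configuration has no uncontrollable
deformational mode, whatever the degree of the actuated node. For rigid graphs, the
uncontrollable subspace then consists exactly of the rotations about that node. The
proof studies the factors of the reduced characteristic polynomial of the stiffness
matrix, which for unit gains we show to be irreducible unless the graph is a
triangle. We then prove that for rigid graphs and generic targets, the nonlinear
dynamics are small-time locally controllable from any one agent, orientation
included. A case study shows that the exact characterization fails without
genericity.
\end{abstract}

\begin{keyword}
Multi-agent systems, Formation control, Rigidity theory, Controllability.
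\end{keyword}

\end{frontmatter}

\section{Introduction}

Teams of robots often have to hold a geometric pattern using only relative
measurements. In distance-based formation control, the pattern is specified by edge
lengths on a sensing graph, and the agents descend the gradient of the length errors
(\cite{krick}). Suppose that one agent also receives an external input, either a
command or a disturbance. Which motions of the team can this input produce? Does the
answer depend on which agent is chosen?

For consensus networks, such questions go back to \cite{tanner} and \cite{rahmani}.
For Laplacians of connected graphs with generic edge weights, \cite{poignard} proved
that the spectrum is simple and that no eigenvector has a zero entry. \cite{pineda}
recently strengthened this result, using Krylov determinants as certificates and
reducing the problem to a spanning tree. These arguments vary the edge weights
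independently. A formation with given gains does not allow this, since its matrix
weights are all determined by the agent positions.

For formations, the closest work is that of \cite{hidden}. They showed that the
uncontrollable rigid-body modes of the linearized dynamics form the space $\Rcal_i$
of rotations about the actuated node $i$. Their main theorem bounds the whole
uncontrollable subspace $\Cbar$ by a local rotational subspace $\Tcal_i$, provided
that the framework is infinitesimally rigid and that $i$ has exactly $d$ neighbors,
in independent directions. For generic formations of $n\ge d+2$ agents with such an
actuator, they obtained
\begin{equation}\label{eq:old}
  d(d-1)/2\;\le\;\dim\Cbar\;\le\; d(n-3).
\end{equation}
They left open the case $\deg(i)>d$ and the nonlinear dynamics. Their later paper
(\cite{zeros}) concerns steady-state transmission zeros of the linearized model. For
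the nonlinear model, \cite{chen} steer a formation arbitrarily close to any position
and orientation through distance mismatches among agents forming a nondegenerate
simplex.

This paper makes two contributions. First, we prove that for any connected graph and
any fixed positive gains, a generic target has no hidden deformational mode at any
node (Theorem~\ref{thm:main}). For rigid graphs this gives $\Cbar=\Rcal_i$, so the
lower bound in \eqref{eq:old} is the true generic value, at nodes of every degree.
For unit gains we also prove that the reduced characteristic polynomial is
irreducible, the triangle being the only exception (Theorem~\ref{thm:irr}). Second,
we prove that for rigid graphs and generic targets, the remaining hidden rotations
become controllable in the nonlinear model (Theorem~\ref{thm:stlc}). Unlike the
theorem of \cite{hidden}, our characterization excludes an algebraic set of targets.
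Some exclusion is necessary, since even $\Cbar\subseteq\Tcal_i$ can fail when
$\deg(i)=d+1$.

Section~2 collects the background, and Section~3 states the model. Section~4
characterizes the hidden modes. Section~5 treats the nonlinear dynamics and ends with
the case study.

\paragraph*{Notations} We write $e_\ell$ for the standard basis vectors of $\RR^n$,
$\one$ for their sum, and $\otimes$ for the Kronecker product. The block of
$v\in\RR^{dn}$ at agent $\ell$ is $v_\ell\in\RR^d$. Node $i$ has neighbor set
$\Ncal_i$ and degree $\deg(i)$. The letter $\Omega$ always stands for a
skew-symmetric $d\times d$ matrix. A property holds for \emph{generic} $p$ if it
holds outside the zero set of a nonzero polynomial in $p$, and hence on an open dense
set of full measure.

\section{Preliminaries}

We recall the facts from rigidity theory and control theory that the proofs use.

\subsection{Rigidity of Graphs}

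Throughout, $d\ge2$, and $\Gcal=(\Vcal,\Ecal)$ is a connected simple graph on
$n\ge2$ nodes. For $p\in\RR^{dn}$, the rigidity function $r(p)$ has entries
$\frac12\|p_j-p_\ell\|^2$, $(j,\ell)\in\Ecal$. Its Jacobian is the \emph{rigidity
matrix} $R(p)$, with
\[
  (R(p)v)_{j\ell}=\langle p_j-p_\ell,\,v_j-v_\ell\rangle .
\]
The kernel of $R(p)$ contains the \emph{rigid-body motions} (RBMs)
$v_\ell=\xi+\Omega p_\ell$, $\xi\in\RR^d$. If it contains nothing else, the framework
$(\Gcal,p)$ is \emph{infinitesimally rigid}. Set
\[
  \rho:=\max_p\,\rank R(p).
\]
We call $\Gcal$ \emph{rigid} if $n\ge d+1$ and $\rho=dn-d(d+1)/2$. In that case
generic frameworks are infinitesimally rigid (\cite{asimow}). Every node of a rigid
graph has degree at least $d$, because the edges among the other $n-1$ nodes
contribute rank at most $\rho-d$.

\subsection{Controllability and Perturbation Tools}

For $\dot x=Ax+Bw$, let $\mathcal{C}=\sum_{q\ge0}\image(A^qB)$ be the controllable
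subspace and $\Cbar=\mathcal{C}^\perp$ the \emph{hidden} subspace. If $A$ is
symmetric with eigenspaces $E_\lambda$, the Popov--Belevitch--Hautus test gives
\begin{equation}\label{eq:pbh}
  \Cbar=\bigoplus_\lambda\big(E_\lambda\cap\ker B^\top\big).
\end{equation}

We use first-order eigenvalue perturbation in the following form
(\cite[Ch.~II]{kato}).

\begin{lem}[Eigenvalue Perturbation]\label{lem:pert}
Let $X(t)=X+tY+O(t^2)$ be real symmetric, and let $P$ be the orthogonal projection
onto the eigenspace of $X$ for an eigenvalue $\lambda$. The eigenvalues of $X(t)$
near $\lambda$ are $\lambda+t\nu+O(t^2)$, where $\nu$ runs, with multiplicity, over
the eigenvalues of $PYP$ on $\image P$.
\end{lem}

Now consider an analytic system
$\dot p=f_0(p)+\sum_{\alpha=1}^d w_\alpha f_\alpha(p)$ with $f_0(p^*)=0$. It is
\emph{small-time locally controllable} (STLC) at $p^*$ if, for every
$\varepsilon>0$, there is a neighborhood of $p^*$ such that any of its points can be
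steered to any other in time $\varepsilon$ by a measurable input with
$\|w(t)\|\le\varepsilon$. For an iterated Lie bracket of $f_0,\dots,f_d$, let
$\delta_\alpha$ count the occurrences of $f_\alpha$. The bracket is \emph{bad} if
$\delta_0$ is odd and $\delta_1,\dots,\delta_d$ are all even. Given
$\theta\in(0,1]$, its \emph{weight} is $\theta\delta_0+\delta_1+\dots+\delta_d$. The
following is a special case of \cite[Thm.~7.3]{sussmann}; see also
\cite[Thm.~3.29]{coron}.

\begin{lem}[Sussmann's Criterion]\label{lem:suss}
Suppose that the iterated brackets span the state space at $p^*$. Suppose also that,
for some $\theta\in(0,1]$, the value at $p^*$ of every bad bracket is a linear
combination of values of brackets of strictly smaller weight. Then the system is STLC
at $p^*$.
\end{lem}

\section{Problem Formulation}

Fix edge gains $\kappa_{j\ell}>0$, collected in a diagonal matrix $W$, and a target
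configuration $p^*$. Single-integrator agents follow the gradient law, and agent $i$
receives an input $w\in\RR^d$:
\begin{equation}\label{eq:nl}
\begin{aligned}
  \dot p&=f_0(p)+Bw,\qquad B=e_i\otimes I_d,\\
  f_0(p)&=-R(p)^\top W\big(r(p)-r(p^*)\big).
\end{aligned}
\end{equation}
The model of \cite{hidden} is the case $W=I$. No genericity is ever assumed of $W$.
With the \emph{stiffness matrix} $K(p):=R(p)^\top WR(p)$, the linearization at $p^*$
is
\begin{equation}\label{eq:lin}
  \dot x=Ax+Bw,\qquad A=-K(p^*).
\end{equation}
We have $\ker K(p)=\ker R(p)$. The eigenvectors with nonzero eigenvalue are the
\emph{deformational modes}.

Define the linear map $S_\Omega$ by $(S_\Omega p)_\ell=\Omega(p_\ell-p_i)$. The global
and local rotational subspaces of \cite{hidden} are
\begin{align*}
  \Rcal_i&=\{S_\Omega p^*:\ \Omega^\top=-\Omega\},\\
  \Tcal_i&=\{v:\ v_i=0,\ \langle p_j^*-p_i^*,v_j\rangle=0\ \ \forall j\in\Ncal_i\}.
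\end{align*}
Thus $\Rcal_i$ consists of the RBMs that vanish at $i$. Our aim is to compute $\Cbar$
for \eqref{eq:lin}, and to decide whether its directions remain unreachable in
\eqref{eq:nl}.

\section{Exact Characterization\\ of Hidden Modes}

A deformational mode that is hidden for generic $p^*$ gives rise to a polynomial
factor of the characteristic polynomial. We show that every factor can be detected on
collinear configurations, and then that it can be detected at every node.

\subsection{Algebraic Structure of the Spectrum}

Since $\rank K(p)\le\rho$ for all $p$, we can write
\[
  \det\big(sI-K(p)\big)=s^{dn-\rho}\chi(s,p).
\]
The \emph{reduced characteristic polynomial} $\chi\in\RR[s,p]$ is monic of degree
$\rho$ in $s$, and $\chi(0,p)\not\equiv0$. As $K(p)$ is diagonalizable,
\begin{equation}\label{eq:ch}
  \chi\big(K(p),p\big)K(p)=0 .
\end{equation}
A \emph{factor} is a divisor $\phi$ of $\chi$ in $\mathbb{C}[s,p]$ that is monic in
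$s$. Every divisor is a constant multiple of a factor, and there are finitely many
factors. For real $p$, the roots of $\phi(\cdot,p)$ are eigenvalues of $K(p)$. They
are therefore real and nonnegative, and $\phi$ has real coefficients.

For $y\in\RR^n$ and a unit vector $u\in\RR^d$, the collinear configuration
$y\otimes u$ satisfies $K(y\otimes u)=L(y)\otimes uu^\top$, where
\[
  L(y):=\sum_{(j,\ell)\in\Ecal}\kappa_{j\ell}(y_j-y_\ell)^2
        (e_j-e_\ell)(e_j-e_\ell)^\top .
\]
Hence the nonzero roots of $\chi(\cdot,y\otimes u)$ are the nonzero eigenvalues of
the Laplacian $L(y)$, with the same multiplicities. At most $n-1$ roots stay nonzero
at such a configuration, but the next lemma shows that no factor is lost entirely.
The idea of studying a factor through the sum of its roots is that of the trace test
in numerical algebraic geometry (\cite{sommese}).

\begin{lem}[Collinear Reduction]\label{lem:col}
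Let $\phi\ne1$ be a factor.
\begin{enumerate}
\item[(i)] The polynomial $\phi_y(s):=\phi(s,y\otimes u)$ does not depend on the unit
vector $u$.
\item[(ii)] The sum $q_\phi(y)$ of the roots of $\phi_y$ is a nonzero positive
semidefinite quadratic form, and $q_\phi(\one)=0$.
\item[(iii)] If $q_\phi(e_j)=0$, then $\phi_{y+te_j}=\phi_y$ for all $y$ and $t$.
\end{enumerate}
\end{lem}
\begin{pf}
(i) For $Q\in SO(d)$, the matrix $K((I_n\otimes Q)p)$ is similar to $K(p)$. Hence
$\phi(s,(I_n\otimes Q)p)$ is again a factor, and it depends continuously on $Q$.
Since $SO(d)$ is connected and the factors are finite in number, it equals $\phi$.
The claim follows because $SO(d)$ is transitive on unit vectors.

(ii) The sum $\tau(p)$ of the roots of $\phi(\cdot,p)$ is a polynomial in $p$, and
\[
  0\le\tau(p)\le\tr K(p)=2\sum_{(j,\ell)\in\Ecal}\kappa_{j\ell}\|p_j-p_\ell\|^2 .
\]
For each $p$, the polynomial $t\mapsto\tau(tp)$ lies between $0$ and a multiple of
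$t^2$, so it equals $t^2\tau(p)$. Thus $\tau$ is a positive semidefinite quadratic
form. So is $q_\phi(y)=\tau(y\otimes u)$, and the bound gives $q_\phi(\one)=0$.

Suppose that $q_\phi\equiv0$. The zero set of $\tau$ is a subspace, and by (i) it
contains every $y\otimes u$. These vectors span $\RR^{dn}$, so $\tau\equiv0$. All
roots of $\phi$ then vanish, which contradicts $\chi(0,p)\not\equiv0$.

(iii) Semidefiniteness gives $q_\phi(y+te_j)=q_\phi(y)$. The roots of
$\phi_{y+te_j}$ therefore lie in $[0,q_\phi(y)]$ for all real $t$. Its coefficients
are bounded polynomials in $t$, hence constant. \qed
\end{pf}

\subsection{Propagation Along the Sensing Graph}

In the configuration $y=e_h$, all agents except $h$ coincide, so only the star of
edges at $h$ has nonzero weight. The eigenvalues of this star may be repeated. A
small perturbation separates them and makes them visible at $h$.

\begin{lem}[Modes Near a Star]\label{lem:star}
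Let $(h,j)\in\Ecal$, and let $\phi$ be a factor with $q_\phi(e_h)>0$. There exist
$y\in\RR^n$ and a root $\lambda>0$ of $\phi_y$ such that
\begin{enumerate}
\item[(i)] $y_j<y_\ell$ for all $\ell\ne j$;
\item[(ii)] $\lambda$ is a simple eigenvalue of $L(y)$, and its eigenvector $z$
satisfies $z_h\ne0$.
\end{enumerate}
\end{lem}
\begin{pf}
Choose $a\in\RR^n$ with distinct entries, with $a_h=0$, and with $a_j$ the smallest
entry. Then $y=e_h+\varepsilon a$ satisfies (i) for every $\varepsilon>0$. The
polynomial $\phi_{e_h}$ has a positive root, say $2\gamma$. By continuity of roots,
$\phi_y$ has a root $\lambda\ge\gamma$ for all small $\varepsilon$.

In $L(y)$, the edge $(h,\ell)$ has weight
$\omega_\ell=\kappa_{h\ell}(1-\varepsilon a_\ell)^2$, and edges not incident to $h$
have weight $O(\varepsilon^2)$. There is $c>0$ such that, for small $\varepsilon$,
\begin{equation}\label{eq:gap}
  |\omega_\ell-\omega_{\ell'}|\ge c\,\varepsilon
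  \quad\text{for distinct }\ell,\ell'\in\Ncal_h .
\end{equation}
Indeed, the difference has a nonzero limit if the two gains differ. Otherwise it is
$2\kappa_{h\ell}(a_{\ell'}-a_\ell)\varepsilon+O(\varepsilon^2)$.

Suppose that $L(y)z=\lambda z$ with $\|z\|=1$ and $z_h=0$. The rows $\ell\ne h$ of
this equation give
\begin{align*}
  (\omega_\ell-\lambda)z_\ell&=O(\varepsilon^2), &&\ell\in\Ncal_h,\\
  \lambda z_\ell&=O(\varepsilon^2), &&\ell\notin\Ncal_h\cup\{h\},
\end{align*}
with constants independent of $z$ and $\lambda$. By \eqref{eq:gap}, at most one
neighbor has $|\omega_\ell-\lambda|<c\varepsilon/2$. Hence all entries of $z$, with
at most one exception, are $O(\varepsilon)$. Since $\lambda\ne0$ we have
$\one^\top z=0$, so the remaining entry is $O(\varepsilon)$ too. For small
$\varepsilon$ this contradicts $\|z\|=1$.

Thus no eigenvector for $\lambda$ vanishes at $h$. An eigenspace of dimension two or
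more would contain one that does, so $\lambda$ is simple. \qed
\end{pf}

Condition (i) puts agent $j$ at one end of the line. Moving it outward then stiffens
all of its edges at once, which rules out cancellations in the next proof.

\begin{prop}[Factors Reach Every Node]\label{prop:prop}
If $\phi\ne1$ is a factor, then $q_\phi(e_h)>0$ for every $h\in\Vcal$.
\end{prop}
\begin{pf}
By Lemma~\ref{lem:col}(ii), the inequality holds for some node. If it fails for
another, connectivity gives an edge $(h,j)$ with $q_\phi(e_h)>0$ and
$q_\phi(e_j)=0$. Take $y$, $\lambda$ and a unit eigenvector $z$ from
Lemma~\ref{lem:star}.

By Lemma~\ref{lem:col}(iii), $\lambda$ is an eigenvalue of $L(y+te_j)$ for every
$t$. It is simple at $t=0$, so its first-order variation in Lemma~\ref{lem:pert} must
vanish:
\[
  2\sum_{\ell\in\Ncal_j}\kappa_{j\ell}(y_j-y_\ell)(z_j-z_\ell)^2=0 .
\]
Every $y_j-y_\ell$ is negative, so $z_\ell=z_j$ for all $\ell\in\Ncal_j$. Row $j$ of
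$L(y)z=\lambda z$ now reads $0=\lambda z_j$. Therefore $z_h=z_j=0$, contradicting
Lemma~\ref{lem:star}(ii). \qed
\end{pf}

\subsection{Absence of Hidden Deformations}

For $b\in\RR^{dn}$, let
\[
  \Delta_b(p):=\det\big[\,b^\top K(p)^{\alpha+\beta}\,b\,\big]_{\alpha,\beta=1}^{\rho}
\]
be the Gram determinant of $Kb,\dots,K^\rho b$. It is either zero or a homogeneous
polynomial of degree $2\rho(\rho+1)$ in $p$.

\begin{thm}[Exact Hidden Subspace]\label{thm:main}
Let $\Gcal$ be connected, let $d\ge2$, and fix any positive gains. For every node $i$
and every unit vector $u\in\RR^d$, the polynomial $\Delta_{e_i\otimes u}$ is nonzero.
Whenever $\Delta_{e_i\otimes u}(p^*)\ne0$, and thus for generic $p^*$, the following
hold.
\begin{enumerate}
\item[(i)] The nonzero eigenvalues of $A$ are simple, and every deformational mode
$v$ satisfies $\langle u,v_i\rangle\ne0$.
\item[(ii)] $\Cbar=\{v\in\ker R(p^*):v_i=0\}\subseteq\Tcal_i$.
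\item[(iii)] If $(\Gcal,p^*)$ is infinitesimally rigid, then $\Cbar=\Rcal_i$.
\end{enumerate}
\end{thm}
\begin{pf}
Put $b=e_i\otimes u$, and regard $K$ as a matrix over the field $\RR(p)$ of rational
functions. Let $\mu$ be the monic polynomial of least degree over this field with
$\mu(K)Kb=0$. By \eqref{eq:ch}, $\chi=\mu\phi$ for a monic $\phi$. By Gauss's lemma,
$\mu$ and $\phi$ have coefficients in $\RR[p]$, so both are factors. In particular,
$\mu(K)Kb=0$ is a polynomial identity, valid at every configuration. At
$p=y\otimes u$ it gives
\begin{equation}\label{eq:mu}
  \mu_y\big(L(y)\big)L(y)e_i=0 .
\end{equation}

Suppose that $\phi\ne1$. Then $q_\phi(e_i)>0$ by Proposition~\ref{prop:prop}. Apply
Lemma~\ref{lem:star} with $h=i$ and any neighbor $j$ to obtain $y$, $\lambda$ and
$z$. Multiplying \eqref{eq:mu} by $z^\top$ gives $\mu_y(\lambda)\lambda z_i=0$, so
$\mu_y(\lambda)=0$. Hence $\lambda$ is a multiple root of $\chi_y=\mu_y\phi_y$. This
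is impossible, since $\lambda$ is a simple nonzero eigenvalue of $L(y)$.

Therefore $\mu=\chi$ has degree $\rho$, and $Kb,\dots,K^\rho b$ are independent over
$\RR(p)$. Some maximal minor of the matrix with these columns is a nonzero
polynomial. By the Cauchy--Binet formula, $\Delta_b$ is the sum of the squares of
these minors, so $\Delta_b\not\equiv0$.

Now let $\Delta_b(p^*)\ne0$. The vectors $Ab,\dots,A^\rho b$ are independent, and
they lie in the span of the projections of $b$ onto the eigenspaces of $A$ with
nonzero eigenvalue. These eigenspaces have total dimension at most $\rho$. So there
are exactly $\rho$ of them, each is a line, and none is orthogonal to $b$. This
proves (i).

By (i), only the term $\lambda=0$ survives in \eqref{eq:pbh}, which gives the
equality in (ii). The rows of $R(p^*)v=0$ for the edges at $i$ give the inclusion.
Finally, an RBM with $v_i=0$ has the form $S_\Omega p^*$, which proves (iii). \qed
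\end{pf}

Multiplying the polynomials over $i$ shows that a generic target has these properties
at all nodes simultaneously. By (i), a scalar input along one prescribed axis already
controls every deformational mode. If the gains are rational and $u$ is a coordinate
vector, then $\Delta_{e_i\otimes u}$ has rational coefficients. The theorem then
covers every target whose coordinates are algebraically independent over
$\mathbb{Q}$.

\subsection{Irreducibility for Unit Gains}

For unit gains, the forms $q_\phi$ can be computed explicitly. This shows that $\chi$
has no proper factors, with one exception.

\begin{thm}[Irreducibility]\label{thm:irr}
Let $\Gcal$ be connected, $d\ge2$, and $W=I$. Then $\chi$ is irreducible in
$\mathbb{C}[s,p]$ if and only if $\Gcal$ is not a triangle.
\end{thm}
\begin{pf}
Let $\phi\ne1$ be a factor. By Lemma~\ref{lem:col}(ii), we can write
$q_\phi(y)=\sum_{h<j}c_{hj}(y_h-y_j)^2$ with real $c_{hj}=c_{jh}$.

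\emph{Step 1 (The coefficients).} Fix a node $h$ of degree $k$. The nonzero
eigenvalues of $L(e_h)$ are $k+1$, with eigenvector
$ke_h-\sum_{\ell\in\Ncal_h}e_\ell$, and $1$, with multiplicity $k-1$. The latter
eigenspace consists of the zero-sum vectors supported on $\Ncal_h$. Let
$\sigma\in\{0,1\}$ and $\sigma'$ be the multiplicities of $k+1$ and $1$ as roots of
$\phi_{e_h}$. For $j\ne h$,
\begin{equation}\label{eq:q}
  q_\phi(e_h+te_j)=q_\phi(e_h)-2c_{hj}t+O(t^2).
\end{equation}
If $j\notin\Ncal_h$, then $L(e_h+te_j)=L(e_h)+O(t^2)$, so $c_{hj}=0$. If
$j\in\Ncal_h$, then with $g=e_h-e_j$,
\[
  L(e_h+te_j)=L(e_h)-2t\,gg^\top+O(t^2).
\]
The projections of $g$ onto the eigenspaces for $k+1$, $1$ and $0$ have squared norms
$1+1/k$, $1-1/k$ and $0$. By Lemma~\ref{lem:pert}, up to $O(t^2)$, the eigenvalue
$k+1$ moves by $-2t(1+1/k)$, one copy of $1$ moves by $-2t(1-1/k)$ if $k\ge2$, and
the others stay fixed. Along a suitable sequence $t\to0$, the moving copy of $1$ is
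either always or never a root of $\phi_{e_h+te_j}$. Comparison with \eqref{eq:q}
gives
\[
  c_{hj}=\sigma(1+1/k)+\eta_j(1-1/k),\qquad \eta_j\in\{0,1\}.
\]
On the other hand, $\sum_jc_{hj}=q_\phi(e_h)=\sigma(k+1)+\sigma'$. Hence
$(k-1)\sum_{j\in\Ncal_h}\eta_j=k\sigma'$, and $k$ divides $\sum_j\eta_j$. So the $k$
numbers $\eta_j$ are equal, and all edges at $h$ have the same coefficient. By
connectivity,
\[
  q_\phi(y)=c_\phi\sum_{(j,\ell)\in\Ecal}(y_j-y_\ell)^2
\]
for a constant $c_\phi>0$, and for every node $h$,
\begin{equation}\label{eq:c}
  c_\phi\in\big\{1-1/\deg(h),\ 1+1/\deg(h),\ 2\big\}.
\end{equation}

\emph{Step 2 (Proper factors).} Suppose that $\chi=\phi\psi$ with factors
$\phi,\psi\ne1$. Since $q_\phi+q_\psi=\tr L$, we have $c_\phi+c_\psi=2$, and we may
assume $c_\phi\le1$. By \eqref{eq:c}, all nodes have the same degree $k\ge2$, and
$c_\phi=1-1/k$.

Take an edge $(h,j)$ and $y=e_h+e_j$. Then $L(y)$ is the unweighted Laplacian of the
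$2k-2$ edges leaving $\{h,j\}$, and
\[
  q_\phi(y)=(1-1/k)(2k-2)=2k-4+2/k .
\]
This rational number is a sum of eigenvalues of an integer matrix, so it is an
integer. Hence $k=2$, the graph is a cycle, and $q_\phi(y)=1$. If $n\ge4$, the two
edges leaving $\{h,j\}$ are disjoint. The eigenvalues of $L(y)$ are then $0$ and $2$,
and no sum of them equals $1$. So $\Gcal$ is a triangle.

\emph{Step 3 (The triangle).} Let $l_1,l_2,l_3$ be the squared side lengths. The
matrix $RR^\top$ has diagonal entries $2l_1,2l_2,2l_3$. Its $(1,2)$ entry is
$(l_1+l_2-l_3)/2$, and the others follow by symmetry. Direct multiplication shows
that $(l_2-l_3,\ l_3-l_1,\ l_1-l_2)^\top$ is generically an eigenvector, with
eigenvalue $(l_1+l_2+l_3)/2$. So $\chi$, which has degree $3$ in $s$, has a linear
factor. \qed
\end{pf}

Irreducibility is a known route to controllability of graphs (\cite{godsil}). Here it
extends Theorem~\ref{thm:main}(i) to a scalar signal shared among several agents.

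\begin{cor}[Arbitrary Input Patterns]\label{cor:pattern}
Let $\Gcal$ be connected and not a triangle, let $W=I$, and fix $b\in\RR^{dn}$ that
is not a translation. For generic $p^*$, no deformational mode is orthogonal to $b$.
\end{cor}
\begin{pf}
Some edge has $b_j\ne b_\ell$, so $R(p)b\not\equiv0$ and $K(p)b\not\equiv0$. The
factor $\mu$ defined as in the proof of Theorem~\ref{thm:main} is thus not $1$. By
Theorem~\ref{thm:irr}, $\mu=\chi$, and the argument for part (i) applies. \qed
\end{pf}

\section{Dynamic Implications\\ for the Nonlinear Model}

The hidden rotations reflect an exact balance of torques about the actuated agent.
Since $R(p)S_\Omega p=0$ and $(S_\Omega p)_i=0$,
\begin{equation}\label{eq:torque}
  \langle S_\Omega p,\ f_0(p)+Bw\rangle=0\quad\text{for all }p,\ w,\ \Omega .
\end{equation}
This identity restricts the velocity of the formation. We now show that for generic
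rigid formations it does not restrict the nearby configurations that can be reached.
The relevant quantity is the local stiffness at the actuator,
\[
  M_i:=\sum_{j\in\Ncal_i}\kappa_{ij}(p_j^*-p_i^*)(p_j^*-p_i^*)^\top .
\]

\begin{thm}[Nonlinear Controllability]\label{thm:stlc}
Fix any positive gains. If $\Cbar=\Rcal_i$ and $M_i$ has $d$ distinct eigenvalues,
then \eqref{eq:nl} is STLC at $p^*$. If $\Gcal$ is rigid, then for generic $p^*$ both
conditions hold at every node $i$.
\end{thm}
\begin{pf}
Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $M_i$, with eigenvalues
$\nu_1,\dots,\nu_d$. After an orthogonal change of input coordinates, the input
fields are the constant vectors $f_\alpha=e_i\otimes u_\alpha$. Put
\[
  F_{\alpha\beta}:=[f_\alpha,[f_\beta,f_0]](p^*)=D^2f_0(p^*)(f_\alpha,f_\beta).
\]
Differentiating \eqref{eq:torque}, with $w=0$, along $f_\alpha$ and $f_\beta$ at
$p^*$ gives
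\[
  \langle S_\Omega p^*,F_{\alpha\beta}\rangle
  =-\langle S_\Omega f_\alpha,Af_\beta\rangle
   -\langle S_\Omega f_\beta,Af_\alpha\rangle .
\]
The vector $S_\Omega f_\alpha$ has block $0$ at $i$ and block $-\Omega u_\alpha$
elsewhere. The blocks of $Af_\beta$ sum to zero, and its block at $i$ is
$-M_iu_\beta$. Hence
$\langle S_\Omega f_\alpha,Af_\beta\rangle=-\nu_\beta\langle\Omega u_\alpha,u_\beta\rangle$.
By skew-symmetry,
\begin{equation}\label{eq:bracket}
  \langle S_\Omega p^*,F_{\alpha\beta}\rangle
  =(\nu_\beta-\nu_\alpha)\langle\Omega u_\alpha,u_\beta\rangle .
\end{equation}
This has two consequences. First, $F_{\alpha\alpha}\in\Rcal_i^\perp=\mathcal{C}$.
Second, $\mathcal{C}$ and the $F_{\alpha\beta}$ together span $\RR^{dn}$. Indeed, a
vector orthogonal to $\mathcal{C}$ is some $S_\Omega p^*$. If it is also orthogonal to
every $F_{\alpha\beta}$, then \eqref{eq:bracket} forces $\Omega=0$.

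Take $\theta=1/(dn)$ in Lemma~\ref{lem:suss}. The space $\mathcal{C}$ is spanned by
the vectors $(\mathrm{ad}_{f_0}^{\,q}f_\alpha)(p^*)=(-A)^qf_\alpha$ with
$0\le q<dn$, and these brackets have weight less than $2$. So the brackets of weight
at most $2+\theta$ span $\RR^{dn}$ at $p^*$. There are three kinds of bad brackets.
\begin{enumerate}
\item[(i)] Those containing only $f_0$ vanish at $p^*$.
\item[(ii)] Those containing $f_0$ once, one $f_\alpha$ twice, and nothing else have
weight $2+\theta$. Their value is $0$ or $\pm F_{\alpha\alpha}$, which lies in
$\mathcal{C}$.
\item[(iii)] All others have weight greater than $2+\theta$.
\end{enumerate}
In each case the value is spanned by brackets of smaller weight, so the system is
STLC.

Now let $\Gcal$ be rigid. Theorem~\ref{thm:main} gives $\Cbar=\Rcal_i$ for generic
$p^*$. The discriminant of the characteristic polynomial of $M_i$ is a polynomial in
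$p^*$. Since $\deg(i)\ge d$, we can put $i$ at the origin, $d$ neighbors on distinct
coordinate axes, and all other agents at the origin. This makes $M_i$ an arbitrary
positive diagonal matrix, so the discriminant is not identically zero. There are
finitely many nodes, and the claim follows. \qed
\end{pf}

Local motions can be chained into arbitrarily large maneuvers. Let $\mathcal{O}$ be
the set of configurations $(Qp_\ell^*+\xi)_{\ell\in\Vcal}$ with $Q\in SO(d)$ and
$\xi\in\RR^d$.

\begin{cor}[Exact Maneuvers by One Agent]\label{cor:man}
Suppose that $\Cbar=\Rcal_i$ and that $M_i$ has distinct eigenvalues. For any
$p',p''\in\mathcal{O}$ and $\varepsilon>0$, some input steers \eqref{eq:nl} from $p'$
exactly to $p''$ in finite time, with $\|w(t)\|\le\varepsilon$ and
$\|r(p(t))-r(p^*)\|\le\varepsilon$ throughout.
\end{cor}
\begin{pf}
A rigid displacement maps trajectories to trajectories, with $w$ replaced by $Qw$. So
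the system is STLC at every $\bar p\in\mathcal{O}$. A trajectory with bounded input
that starts near $\bar p$ stays near $\bar p$ for a short time. Hence $\bar p$ has a
neighborhood in which any point can be steered to any other while respecting both
bounds. Join $p'$ to $p''$ by a path in $\mathcal{O}$, cover the path by finitely many
such neighborhoods, and concatenate the inputs. \qed
\end{pf}

\subsection{Case Study: A Simplex with an Actuated Center}

Let $W=I$, and let $\Gcal$ be the complete graph on $d+2$ nodes. Place the actuated
node $i$ at the origin, and the others at the vertices of a regular simplex inscribed
in the unit sphere. This framework is infinitesimally rigid, no $d+1$ of its points
lie in a hyperplane, and $\deg(i)=d+1$.

Consider the dilation $v=p^*$, for which
\[
  (K(p^*)v)_j=\sum_{\ell\ne j}\|p_j^*-p_\ell^*\|^2(p_j^*-p_\ell^*).
\]
The simplex has squared side length $2(d+1)/d$, and its vertices sum to zero. Hence
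\[
  K(p^*)v=\Big(1+\frac{2(d+1)^2}{d}\Big)v .
\]
Since $v_i=0$, the dilation is a hidden deformational mode. It stretches every edge
at $i$, as $\langle p_j^*-p_i^*,v_j\rangle=1$. Therefore
$\Cbar\not\subseteq\Tcal_i$.

This confirms, in every dimension $d\ge2$, a possibility raised by \cite{hidden}:
their inclusion can fail once the actuator has one extra neighbor. It also shows that
genericity in Theorem~\ref{thm:main} cannot be weakened to general position. By
Theorems~\ref{thm:main} and~\ref{thm:stlc}, almost every perturbation of this target
removes all hidden deformations and makes the nonlinear system STLC from the center.

\section{Conclusion}

For connected graphs with any fixed positive gains, we showed that a generic target
has no deformational mode hidden from any node. For rigid graphs and generic targets,
the hidden subspace of the linearized dynamics is exactly $\Rcal_i$. Under the same
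assumptions the nonlinear dynamics are STLC, and one agent can move the formation
exactly to any position and orientation with arbitrarily small edge errors. We have
not determined the codimension of the set of targets with hidden deformations, nor
whether the nonlinear system is STLC at targets such as the centered simplex.

\end{document}
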